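# The price of updating only the activated rules in fuzzy learning from data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy systems for streaming data can save computation by reading and updating only the rules that the current sample activates. This paper determines the worst-case cost of that restriction. Consider $N$ first-order rules with fixed premises and $L$ inputs, and $T$ bounded samples that each activate at most $k$ rules. A learner is *rule-local* if it keeps information about past outputs only in private memories of the rules, of unlimited size, and accesses only the activated ones. Against the best bounded consequents, unrestricted learners have minimax regret of order $NL\ln T$ for large $T$. A rule-local learner with exponential memory is shown to achieve $O(kN^{2-1/k}L\ln T)$ on every stream. For every fixed $k\ge2$, this order is optimal among rule-local learners on a Gaussian rule base with exponentially many inputs, for large $T$. The worst-case price of locality over all input dimensions is therefore $\Theta(N^{1-1/k})$. At polynomial horizons, the price is still at least of order $N^{0.27}$ with $k=2$ and $L\le N^{0.6}$, and at least $N^{1-\varepsilon}$ with a constant $k$ depending on $\varepsilon$ and $L\le N^{\varepsilon}$.

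**Keywords:** Evolving fuzzy system; Rule selection; Local learning; Streaming data; Minimax regret

## 1. Introduction

Evolving fuzzy systems (EFSs) learn a rule base from a data stream in one pass [3]. Their consequent parameters are usually identified in one of two ways [2,4]. Global learning solves a single least squares problem that couples all the rules. Local learning keeps a separate estimator in each rule, which is much cheaper.

The self-adaptive fuzzy learning (SAFL) system of Gu and Shen [1] takes locality further. Each sample selects a few strongly firing rules, and only these produce the output and receive a consequent update. The experiments in [1] show no loss of precision from this selection. The stability results of [1,5] bound the long-run average error of particular update laws, but do not compare it with what other learners could achieve. A basic question therefore remains: **how much precision must be lost when only the activated rules may learn?**

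The standard measure for such a comparison is regret, the cumulative squared error in excess of that of the best consequents in hindsight. Global learning attains regret $O(NL\ln T)$ through the Vovk–Azoury–Warmuth (VAW) forecaster [6–8]. Two known methods respect rule selection. Gradient descent gives $O(\sqrt{NT})$ [9], and a separate VAW forecaster in each rule gives $O(N^2L\ln T)$. These results leave the exponent of $N$ anywhere between 1 and 2.

Related theories do not close this gap. Cooperative and decentralised online learning [10,11] treat agents that communicate over a given network. Here the data decide which rules can communicate, and each prediction depends only on the parameters of those same rules. Oracle inequalities for sparse mixtures of experts [12] concern batch estimation, where the flow of information is unrestricted.

The main contributions of this paper are:

1. A deterministic rule-local learner with regret $O(kN^{2-1/k}L\ln T)$ on every bounded stream (Theorem 1). It uses exponential memory. For fixed inputs and independent noise, a polynomial-time learner attains the same order of excess error when $T\ge N$ (Theorem 2).
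2. A matching lower bound for every fixed $k\ge2$, against all rule-local learners, when $L$ is exponentially large and $T$ is large (Theorem 3). The worst-case price of locality is thus $\Theta(N^{1-1/k})$ (Corollary 1).
3. Polynomial lower bounds on the price with fewer inputs than rules and polynomially many samples (Theorem 4).

The exponent comes from a connection with locally decodable codes. The upper bound adapts the sampling argument of Katz and Trevisan [13] to sequential prediction, and the lower bounds use such codes to build hard streams.

Section 2 states the problem. Section 3 describes the learning system and Section 4 proves its guarantees. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Statement

Consider $N$ first-order rules, indexed by $[N]=\{1,\dots,N\}$:

$$\mathrm R_n:\quad \text{IF }(x\sim p_n)\text{ THEN }(y_n=\bar x^Ta_n),$$

where $x\in\mathbb R^L$ and $\bar x=(1,x^T)^T$. The firing strengths are $\mu_n(x)=\exp(-\|x-p_n\|^2/\sigma_n^2)$. The prototypes $p_n$ and widths $\sigma_n$ are fixed and known.

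Rules are selected as in [1], with a fixed $\gamma_0\in(0,1)$. Rank them by decreasing firing strength, breaking ties by index. The *activated set* $S(x)$ is the shortest initial segment whose total strength exceeds $\gamma_0\sum_n\mu_n(x)$. The system output is

$$f_a(x)=\sum_{n\in S(x)}\lambda_n(x)\,\bar x^Ta_n=\phi(x)^Ta,\qquad \lambda_n(x)=\frac{\mu_n(x)}{\sum_{j\in S(x)}\mu_j(x)}.\tag{1}$$

A stream $(x_t,y_t)_{t\le T}$ is *$k$-sparse* if $\|x_t\|\le1$, $|y_t|\le1$ and $|S(x_t)|\le k$ for all $t$. Write $S_t=S(x_t)$ and $\phi_t=\phi(x_t)$, so that $\|\phi_t\|^2\le2$. A learner predicts $\hat y_t$ before seeing $y_t$. Its regret is

$$\mathrm{Reg}_T=\sum_{t}(y_t-\hat y_t)^2-\min_{a\in\mathcal A}\sum_t(y_t-f_a(x_t))^2,\qquad \mathcal A=\{a:\|a_n\|\le1\text{ for all }n\}.$$

**Definition 1.** A learner is *rule-local* if each rule has a private memory and cycle $t$ proceeds as follows. The prediction is computed from $t$, $x_t$, a shared random seed and the memories of the rules in $S_t$. These memories are then rewritten using the same information and $y_t$. Memory and computation are unlimited, and $\hat y_t$ need not have the form (1).

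On fixed premises, the consequent learning of SAFL is rule-local. So is every gradient method that keeps its step sizes or preconditioners per rule and changes them only on activation.

Let $R_{\rm loc}(N,L,k,T)$ be the supremum, over rule bases, of the minimax expected regret of rule-local learners on $k$-sparse streams. Define $R_{\rm glob}$ in the same way for unrestricted learners. The *price of locality* is

$$\Pi_k(N)=\sup_{L\ge3}\ \limsup_{T\to\infty}\ \frac{R_{\rm loc}(N,L,k,T)}{R_{\rm glob}(N,L,k,T)}.$$

A stream is *noisy* if its inputs are fixed in advance and its outputs are independent, with means $f_a(x_t)$ for some $a\in\mathcal A$. Its *excess error* is

$$\mathcal E_T=\mathbb E\sum_t(\hat y_t-f_a(x_t))^2\le\mathbb E\,\mathrm{Reg}_T.$$

Two known bounds serve as references. For outputs in $[-1,1]$, the VAW forecaster has regret at most $\|a\|^2+\ln\det(I+\sum_t\phi_t\phi_t^T)$ against every $a$ [8, Theorem 11.8]. Hence

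$$R_{\rm glob}\le N+N(L+1)\ln(1+2T).\tag{2}$$

Projected gradient descent on $\mathcal A$ is rule-local, and its gradients have norm less than 7. Started at zero with step size $\eta$, it has regret at most $N/(2\eta)+49\eta T/2$ [9]. Hence

$$R_{\rm loc}\le7\sqrt{NT}.\tag{3}$$

**Table 1.** Further notation.

| Notation | Definition |
|---|---|
| $k_t$ | Number of rules in $S_t$ |
| $n_{t,1}<\dots<n_{t,k_t}$ | The rules in $S_t$ |
| $F_{t,i}$ | $\{n_{t,1},\dots,n_{t,i}\}$, with $F_{t,0}=\emptyset$ |
| $\nu$ | $N^{-1/k}$ |
| $Z$ | Random set of *landmarks*, containing each rule independently with probability $\nu$ |
| $\mathrm{clip}$ | Projection onto $[-1,1]$ |

## 3. Landmark learning system

### 3.1. System architecture

It is too expensive for every rule to learn all $N$ consequents. Instead, every rule learns the consequents of about $\nu N$ landmarks, at a total cost proportional to $\nu N^2$. Each rule also learns its own consequent conditionally on those of other rules. This will cost $N\nu^{1-k}$, and the choice of $\nu$ balances the two terms.

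The building block is a *table* over a finite set $E$, which holds one weight for each $e\in E$. When *called* with predictions $\xi_e\in[-1,1]$, it returns their weighted mean. After $y_t$ is revealed, it multiplies weight $e$ by $\exp(-(y_t-\xi_e)^2/8)$. This expression is concave in $\xi_e$ on $[-1,1]$. With equal initial weights, [8, Theorem 3.2] therefore gives, for every $e\in E$ and every sequence of calls,

$$\sum_{\text{calls}}\big[(y_t-\text{returned value})^2-(y_t-\xi_e)^2\big]\le8\ln|E|.\tag{4}$$

Let $\mathcal N$ be a $(1/T)$-net of the unit ball of $\mathbb R^{L+1}$, with

$$\Lambda:=\ln|\mathcal N|\le(L+1)\ln(3T).$$

A *partial assignment* $\alpha$ gives values in $\mathcal N$ to the consequents of a subset $\operatorname{dom}\alpha$ of the rules. The memory of rule $n$ contains:

- a *landmark table* $(n,Q)$ over $\mathcal N^Q$, for every $Q\subseteq[N]$;
- a *completion table* $(n,i,\alpha)$ over $\mathcal N$, for every $i\le k$ and every $\alpha$ with $n\notin\operatorname{dom}\alpha$.

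### 3.2. Learning scheme

**Stage 1. Initialisation.** All weights are set to 1. Stages 2–4 are then run for each sample.

**Stage 2. Completion.** A prediction $\xi_{t,i}(\alpha)$ is defined whenever $F_{t,i}\subseteq\operatorname{dom}\alpha$. Start with

$$\xi_{t,k_t}(\alpha)=\mathrm{clip}\,f_\alpha(x_t),$$

which is well defined because $\alpha$ assigns all the activated consequents. Then, for $i=k_t,\dots,1$ and every $\alpha$ with $F_{t,i-1}\subseteq\operatorname{dom}\alpha$:

- If $n_{t,i}\in\operatorname{dom}\alpha$, put $\xi_{t,i-1}(\alpha)=\xi_{t,i}(\alpha)$.
- Otherwise, call table $(n_{t,i},i,\alpha)$ with the predictions $\xi_{t,i}(\alpha\cup\{n_{t,i}\mapsto v\})$, $v\in\mathcal N$. The returned value is $\xi_{t,i-1}(\alpha)$.

**Stage 3. Output generation.** For each $Q\subseteq[N]$, call table $(n_{t,1},Q)$ with the predictions $\xi_{t,0}(\alpha)$, $\alpha\in\mathcal N^Q$. Denote the returned value by $\hat y_t(Q)$. The output is $\hat y_t=\mathbb E_Z\,\hat y_t(Z)$.

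**Stage 4. Updating.** Every table that was called is updated with $y_t$.

All these tables belong to activated rules, so the system is rule-local. The expectation in Stage 3 is a finite sum, so the system is deterministic.

**Remark 1.** Tables that learn only in the cycles in which they are called follow the idea of specialist predictors [14]. The position $i$ is part of a table's index so that all calls to that table receive the same importance weight in Lemma 1.

### 3.3. Computational complexity

The landmark system uses memory and time exponential in $N\Lambda$. Its purpose is to establish what rule-local learning can achieve.

For noisy streams there is a simpler learner, *pooled least squares*, whose cost is polynomial in $N$, $L$ and $T$. Each rule stores a list of samples, initially empty. At time $t$, the activated rules form the union $\mathcal P_t$ of their lists and predict

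$$\hat y_t=\mathrm{clip}\Big(\phi_t^TA_t^{-1}\sum_{s\in\mathcal P_t}\phi_sy_s\Big),\qquad A_t=\frac1N I+\sum_{s\in\mathcal P_t}\phi_s\phi_s^T.\tag{5}$$

Each of them then stores the samples indexed by $\mathcal P_t\cup\{t\}$.

## 4. Stability analysis

Both learners are analysed through the following lemma. Its terms may have either sign.

**Lemma 1.** *Let real numbers $g_{t,i}(Q)$ be given for $i\le k_t$ and $Q\supseteq F_{t,i-1}$. Suppose that, for some $\Gamma\ge0$ and all $n$, $i$ and $Q$,*

$$\sum_{t:\ n_{t,i}=n,\ F_{t,i-1}\subseteq Q}g_{t,i}(Q)\le\Gamma.\tag{6}$$

*Then*

$$\mathbb E_Z\sum_t\sum_{i\le k_t}g_{t,i}(Z\cup F_{t,i-1})\le k\Gamma N^{2-1/k}.$$

**Proof.** For a fixed set $F$, the law of $Z\cup F$ is that of $Z$ conditioned on $F\subseteq Z$. Therefore

$$\mathbb E\,g_{t,i}(Z\cup F_{t,i-1})=\nu^{1-i}\,\mathbb E\big[g_{t,i}(Z);\ F_{t,i-1}\subseteq Z\big].$$

By (6), the sum over the times with $n_{t,i}=n$ is at most $\nu^{1-i}\Gamma\le N^{1-1/k}\Gamma$. There are $kN$ pairs $(n,i)$. ∎

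**Theorem 1.** *On every $k$-sparse stream of length $T$, the landmark system satisfies*

$$\mathrm{Reg}_T\le8(k+1)\,N^{2-1/k}(L+1)\ln(3T)+6.$$

**Proof.** First fix $a\in\mathcal N^N$. For $Q\supseteq F_{t,i}$, put $l_{t,i}(Q)=(y_t-\xi_{t,i}(a|_Q))^2$.

For each $Q$, every cycle calls exactly one of the $N$ tables $(n,Q)$. Convexity of the square and (4) give

$$\sum_t(y_t-\hat y_t)^2\le\mathbb E\Big[\sum_tl_{t,0}(Z)+8N|Z|\Lambda\Big]=\mathbb E\sum_tl_{t,0}(Z)+8\Lambda N^{2-1/k}.\tag{7}$$

Define $g_{t,i}(Q)=l_{t,i-1}(Q)-l_{t,i}(Q\cup\{n_{t,i}\})$. Telescoping over $i$ gives

$$l_{t,0}(Z)=(y_t-\mathrm{clip}\,f_a(x_t))^2+\sum_{i\le k_t}g_{t,i}(Z\cup F_{t,i-1}).\tag{8}$$

Consider the sum in (6). If $n\in Q$, all its terms vanish. If $n\notin Q$, it runs over exactly the calls to table $(n,i,a|_Q)$, and it equals the left side of (4) for the entry $v=a_n$. Thus (6) holds with $\Gamma=8\Lambda$. Combining (7), (8) and Lemma 1,

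$$\sum_t(y_t-\hat y_t)^2\le\sum_t(y_t-\mathrm{clip}\,f_a(x_t))^2+8(k+1)\Lambda N^{2-1/k}.\tag{9}$$

Now round an arbitrary $a\in\mathcal A$ to $\mathcal N^N$. Each output moves by at most $\sqrt2/T$, so the total loss of the clipped outputs changes by at most $4\sqrt2<6$. Finally, clipping does not increase the loss. ∎

**Remark 2.** Suppose, as in the stability analysis of [1], that the approximation error is bounded: $|y_t-f_a(x_t)|\le\tau_0$ for some $a\in\mathcal A$. Theorem 1 then gives the finite-time guarantee

$$\frac1T\sum_t(y_t-\hat y_t)^2\le\tau_0^2+O\Big(\frac{kN^{2-1/k}L\ln(3T)}{T}\Big).$$

**Remark 3.** The proof of (9) uses neither linearity nor the way in which $S_t$ is selected. It applies to any model with $N$ components, each having a parameter in a set of size $e^\Lambda$, whose output at time $t$ depends only on the parameters in $S_t$. This includes sparse mixtures of nonlinear experts with a given routing.

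**Theorem 2.** *On every noisy $k$-sparse stream, pooled least squares satisfies*

$$\mathcal E_T\le4(k+1)\,N^{2-1/k}(L+1)\ln(1+2NT).$$

**Proof.** The sets $\mathcal P_t$ depend only on the inputs. Put $\ell_t=\phi_t^TA_t^{-1}\phi_t$. Before clipping, the prediction (5) has variance at most $\ell_t$. Its squared bias is

$$(N^{-1}\phi_t^TA_t^{-1}a)^2\le\ell_t\,N^{-2}a^TA_t^{-1}a\le\ell_t.$$

Since $|f_a(x_t)|=|\mathbb Ey_t|\le1$, it follows that

$$\mathbb E(\hat y_t-f_a(x_t))^2\le\min(4,2\ell_t)\le4\ln(1+\ell_t).\tag{10}$$

Introduce an auxiliary Gaussian model: $b\sim\mathrm N(0,NI)$ and $Y_t=\phi_t^Tb+\epsilon_t$, with independent standard normal $\epsilon_t$. Write $b_Q$ for the blocks indexed by $Q$, and $\mathrm I$ for mutual information. Since $Y_t$ depends on $b$ only through $b_{S_t}$, the chain rule gives, for each value of $Z$,

$$\tfrac12\ln(1+\ell_t)=\mathrm I(Y_t;b\mid Y_{\mathcal P_t})=\mathrm I(Y_t;b_Z\mid Y_{\mathcal P_t})+\sum_{i\le k_t}g_{t,i}(Z\cup F_{t,i-1}),\tag{11}$$

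where now $g_{t,i}(Q)=\mathrm I(Y_t;b_{n_{t,i}}\mid b_Q,Y_{\mathcal P_t})\ge0$.

If rule $n$ is activated at times $s<t$, then $\mathcal P_s\cup\{s\}\subseteq\mathcal P_t$. For disjoint sets of rules $E$ and $Q$, the chain rule and the independence of the blocks therefore give

$$\sum_{t:\,n\in S_t}\mathrm I(Y_t;b_E\mid b_Q,Y_{\mathcal P_t})\le\mathrm I(Y_{1:T};b_E\mid b_Q)\le\mathrm I(Y_{1:T};b_E\mid b_{E^c})\le|E|\,\Gamma,\tag{12}$$

with $\Gamma=\frac12(L+1)\ln(1+2NT)$.

Apply (12) with $E=Z$ and $Q=\emptyset$, and sum over $n$. The first terms on the right of (11) then have expected sum at most $\Gamma N^{2-1/k}$. With $E=\{n\}$, (12) verifies (6) for $n\notin Q$, while for $n\in Q$ the terms vanish. Lemma 1 yields

$$\sum_t\tfrac12\ln(1+\ell_t)\le(k+1)\Gamma N^{2-1/k},$$

and (10) completes the proof. ∎

## 5. Worst-case investigation

The following two theorems give the lower bounds. Both are proved for the excess error on noisy streams, and both remain valid if the learner knows the whole input sequence in advance. Global statistics of the inputs therefore do not help. The required size of $N$ may depend on $\gamma_0$, $k$ and $\varepsilon$.

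**Theorem 3.** *For every $k\ge2$ and all sufficiently large $N$, there is $L\le N^N$ such that, for all $T\ge L^6$,*

$$R_{\rm loc}(N,L,k,T)\ge10^{-6}k^{-4}\,N^{2-1/k}(L+1)\ln T.$$

**Theorem 4.** *(a) For every $\varepsilon\in(0,1)$ there is $k$ with the following property. For all sufficiently large $N$, there is $L\le N^\varepsilon$ such that, for all $T\ge N$,*

$$R_{\rm loc}(N,L,k,T)\ge N^{-\varepsilon}\min\{\sqrt{NT},\,N^2\ln T\}.$$

*(b) For all sufficiently large $N$, there is $L\le N^{0.6}$ such that, for all $T\ge N^8$,*

$$R_{\rm loc}(N,L,2,T)\ge N^{1.27}(L+1)\ln T.$$

### 5.1. Setup

The hard streams proceed in phases. Within a phase, many disjoint groups of rules must predict known multiples of one unknown number. A global learner estimates that number once. A rule-local learner must estimate it afresh in each group.

**Definition 2.** A *hidden family* with parameters $(k,M,K,d,\rho)$ consists of:

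- vectors $v_{j,n}$ in the unit ball of $\mathbb R^d$, for $j\in[M]$ and $n\in[N]$;
- for each $j$, a collection of $K$ pairwise disjoint nonempty sets $S\subseteq[N]$ of size at most $k$, each with a vector $z_{j,S}$ in the unit ball.

These must satisfy

$$\frac1{|S|}\Big|\sum_{n\in S}z_{j,S}^Tv_{l,n}\Big|\ \begin{cases}=0,&l\ne j,\\ \ge\rho,&l=j.\end{cases}\tag{13}$$

Hidden families are a real-valued form of locally decodable codes [13] over large alphabets. They serve here as tools, and no priority is claimed for them as codes.

The first lemma shows that Gaussian premises can activate any small set of rules.

**Lemma 2.** *Let $k\le\gamma_0N$ and $L=2k+d$. There is a rule base with the following property. For every nonempty $S$ with $|S|\le k$, there is $x_S\in\mathbb R^{2k}$ with $\|x_S\|^2\le1/2$ such that every input $(x_S,z)$ activates exactly $S$, with weights $1/|S|$.*

**Proof.** Put $\varphi_n=2\pi n/N$, and let $p_n'=k^{-1/2}(\cos r\varphi_n,\sin r\varphi_n)_{r=1}^k$ be points of the trigonometric moment curve. Use prototypes $(p'_n,0)$ and a common width $\sigma$.

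The trigonometric polynomial $-\prod_{n\in S}(1-\cos(\varphi-\varphi_n))$ has degree at most $k$. Hence there is a unit vector $e_S$ such that $e_S^Tp_n'$ is maximal exactly for $n\in S$. At the input $(\beta\sigma^2e_S,z)$, the firing strengths are proportional to $\exp(2\beta e_S^Tp_n')$.

The share of the total strength held by $S$ is continuous in $\beta$. It is at most $\gamma_0$ at $\beta=0$ and tends to 1. Choose $\beta_S>0$ at which it equals $\min\{(1+\gamma_0)/2,\ \gamma_0(1+1/k)\}$. Then $S$ holds more than $\gamma_0$, whereas any $|S|-1$ of its members hold at most $\gamma_0(1+1/k)(1-1/k)<\gamma_0$. So exactly $S$ is activated, with equal weights.

Finally, put $x_S=\beta_S\sigma^2e_S$, with $\sigma$ small enough for all of the finitely many $S$. ∎

**Lemma 3.** *Suppose that a hidden family exists, $k\le\gamma_0N$ and $T\ge MK$. On the rule base of Lemma 2, every rule-local learner has a noisy $k$-sparse stream on which*

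$$\mathcal E_T\ge\frac{MK}{256}\,\ln\Big(1+\frac{\rho^2T}{16M^2K\ln(16N)}\Big).\tag{14}$$

*If $K=1$, this holds for unrestricted learners too.*

**Proof.** *The consequents.* Put $\delta=(8M\ln(16N))^{-1/2}\le1/2$, and draw $\theta_1,\dots,\theta_M$ independently and uniformly from $[-\delta,\delta]$. Let the last $d$ coordinates of $a_n$ be $\sum_j\theta_jv_{j,n}$, and let the others be zero.

Then $\mathbb E\|a_n\|\le\delta\sqrt M\le1/2$, and changing one $\theta_j$ changes $\|a_n\|$ by at most $2\delta$. McDiarmid's inequality gives

$$\Pr(\|a_n\|>1)\le\exp\big(-1/(8M\delta^2)\big)=1/(16N).$$

Thus $a\in\mathcal A$ with probability at least $15/16$.

*The stream.* There are $M$ phases. Phase $j$ contains one *run* for each of its $K$ sets $S$. The run repeats the input $(x_S,z_{j,S}/\sqrt2)$ exactly $J=\lfloor T/(MK)\rfloor$ times. Any samples left after phase $M$ repeat the last input.

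By (13), throughout a run $f_a(x_t)=\zeta:=\kappa\theta_j$, where $\kappa$ is a constant with $\rho/\sqrt2\le|\kappa|\le1$. Given the $\theta_j$, the outputs are independent signs with these means.

*The information available.* The sets of a phase are disjoint. At the start of a run, the memories of its rules therefore depend only on the seed and on the outputs of earlier phases. These are independent of $\theta_j$, so condition on them. The $r$th prediction of the run is then a function of the first $r-1$ outputs of that run alone. If $K=1$, the same is true for any learner.

*The error.* The mean $\zeta$ is uniform on $[-\zeta_0,\zeta_0]$, where $\zeta_0=|\kappa|\delta\le1/2$. Put

$$\Delta_r=\tfrac12\min(\rho\delta,\,r^{-1/2})\le\zeta_0,$$

and let $P(\zeta)$ be the probability, given $\zeta$, that the $r$th prediction differs from $\zeta$ by at least $\Delta_r/2$.

Two signs with means $\zeta$ and $\zeta+\Delta_r$ in $[-1/2,1/2]$ have Kullback–Leibler divergence at most $\frac43\Delta_r^2$. By Pinsker's inequality, the corresponding laws of $r-1$ outputs have total variation distance less than $1/2$. No prediction is at distance less than $\Delta_r/2$ from both means, so

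$$P(\zeta)+P(\zeta+\Delta_r)\ge1/2.$$

Integrating over $[-\zeta_0,\zeta_0-\Delta_r]$, an interval of length at least $\zeta_0$, gives $\mathbb E P(\zeta)\ge1/8$. Hence, with probability at least $1/16$, the error is at least $\Delta_r/2$ and also $a\in\mathcal A$. Summing over all predictions,

$$\mathbb E\Big[\sum_t(\hat y_t-f_a(x_t))^2;\ a\in\mathcal A\Big]\ge\frac{MK}{256}\sum_{r=1}^J\min(\rho^2\delta^2,1/r)\ge\frac{MK}{256}\ln(1+J\rho^2\delta^2).$$

The last step uses $\ln\frac{1+r\beta}{1+(r-1)\beta}\le\min(\beta,1/r)$ for $0<\beta\le1$. Some fixed $a\in\mathcal A$ attains the bound, and $J\ge T/(2MK)$ gives (14). ∎

### 5.2. Problem cases studied

**1) The sharp exponent.** In this construction one rule stores a sum, and its partners know all the terms but one. Cancellation of this kind is familiar from multiparty protocols [15] and coded caching [16]. Amortising over a very long message is familiar from secret sharing [17].

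**Proof of Theorem 3.** Put $m=\lfloor N/k\rfloor$ and $q=\lfloor m^{1-1/k}\rfloor$. Take disjoint sets of rules $V_1,\dots,V_k$ of size $m$, with union $V$. A *tuple* is a set containing one rule from each $V_i$. Let $\Omega=\mathbb Z_q^V$. Give each tuple $S$ a label $\omega^S\in\Omega$ supported on $S$, and say that $S$ *fits* $\omega\in\Omega$ if $\omega$ and $\omega^S$ agree on $S$.

*Encoding.* For $\theta\in\mathbb R^\Omega$, each rule $n\in V$ receives one number for every $\pi\in\Omega$ with $\pi_n=0$:

$$E_n(\theta)_\pi=\begin{cases}\displaystyle\sum_{S'\ni n,\ \pi|_{S'}=0}\theta_{\pi+\omega^{S'}},&n\in V_1,\\[3mm] \theta_\pi,&n\in V\setminus V_1,\end{cases}\tag{15}$$

where the sum is over tuples. Put $d=k|\Omega|/q$ and split $\mathbb R^d$ into $k$ equal blocks. For $n\in V_i$, regard $E_n(\theta)$ as a vector supported on block $i$. For $n\notin V$, put $E_n=0$.

*Decoding.* Suppose that $S$ fits $\omega$, and let $n_1$ be its member in $V_1$. Then $\pi=\omega-\omega^S$ vanishes on $S$. In the sum $E_{n_1}(\theta)_\pi$, the term $S'=S$ is $\theta_\omega$.

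Any other tuple $S'$ in this sum omits some $n\in S\setminus\{n_1\}$. For that rule $(\pi+\omega^{S'})_n=0$, so the term belonging to $S'$ is a coordinate of $E_n(\theta)$ and can be subtracted. The members of $S$ occupy different blocks. Hence there is a single vector $z$, with $\|z\|\le m^{k-1}$, such that

$$\sum_{n\in S}z^TE_n(\theta)=\theta_\omega\quad\text{for all }\theta.\tag{16}$$

A given $\theta_\omega$ occurs in the numbers of a rule of $V_1$ at most once per tuple containing that rule, and in those of any other rule at most once. So $\|E_n(e_\omega)\|\le m^{k-1}$ for each coordinate vector $e_\omega$. Put $v_{\omega,n}=m^{1-k}E_n(e_\omega)$ and $z_{\omega,S}=m^{1-k}z$. By (16), condition (13) holds with $\rho=m^{2-2k}/k\ge N^{-2k}$.

*Disjoint tuples.* Choose the labels independently, with $\omega^S|_S$ uniform, and fix $\omega$. The tuples fit $\omega$ independently, each with probability $q^{-k}\ge m^{1-k}$.

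Go through the first $m'=\lceil m/k\rceil$ rules of $V_1$. For each, select a fitting tuple that contains it and avoids the earlier selections, if there is one. At each step fewer than $m/k$ rules of any $V_i$ have been used. There are thus at least $(m-m/k)^{k-1}\ge m^{k-1}/e$ candidates, none examined before. The step succeeds with probability at least $1-e^{-1/e}>0.3$.

The number of successes is at most $m'$ and has mean at least $0.3m'$. It is therefore at least $m'/8$ with probability at least $1/5$. By averaging, some choice of labels gives $M\ge|\Omega|/5$ indices $\omega$ that each have $K=\lceil m'/8\rceil$ disjoint fitting tuples. These indices form a hidden family. Since $m\ge N/(2k)$ and $q\ge m^{1-1/k}/2$,

$$MK\ge\frac{qd}{5k}\cdot\frac m{8k}\ge\frac{d\,N^{2-1/k}}{320k^4}.\tag{17}$$

*Conclusion.* Put $L=d+2k$. For large $N$ we have $q\ge2$, so $d$ exceeds every fixed power of $N$. Also $L\le N^N$, $L+1\le2d$, $M\le NL$ and $K\le N$. Consequently

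$$16M^2K\ln(16N)/\rho^2\le L^3.$$

For $T\ge L^6$, Lemma 3 applies and its logarithm is at least $\frac12\ln T$. Together with (17), this proves the theorem. ∎

**2) Few inputs.** The remaining two cases share a template. It combines characters with polynomials, as in matching vector codes [18] and the scheme of Dvir and Gopi [19].

Let $G$ be an abelian group with $|G|\le N$, whose elements label rules. For each $u$ in a finite set $U$, take a character $\chi_u$, a subgroup $H_u$ of size at most $k$, and a real function $P_u$ on $U$. Assume:

- $\chi_u$ is trivial on $H_u$, and $P_u(u)=1$;
- if $w\ne u$ and $\chi_w$ is trivial on $H_u$, then $P_u(w)=0$;
- $P_u(w)=c_u^T\psi(w)$, where $\psi(w)\in[-1,1]^d$ and $\|c_u\|_1\le B$.

Put $v_{w,g}=\operatorname{Re}\chi_w(g)\,\psi(w)/\sqrt d$, with zero vectors for rules outside $G$. For the index $u$, use cosets of $H_u$ with the vector $z=c_u/B$.

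A character that is nontrivial on a subgroup averages to zero on each coset. So the average in (13) over $g+H_u$ vanishes for $w\ne u$, and equals $|\operatorname{Re}\chi_u(g)|/(B\sqrt d)$ for $w=u$. The mean of $(\operatorname{Re}\chi_u)^2$ over $G$ is at least $1/2$, so $|\operatorname{Re}\chi_u|\ge1/2$ on at least a third of the cosets. This gives a hidden family with

$$M=|U|,\qquad K=\lceil|G|/(3k)\rceil,\qquad\rho=1/(2B\sqrt d).\tag{18}$$

**Proof of Theorem 4(a).** Fix an integer $c$, and put $b=2^c$, $q=cb$ and $k=q^c$. Let $m$ be the largest integer with $q^{m+1}\le N$, and take $G=\mathbb Z_q^{m+1}$.

Following Behrend [20], choose a set $U\subseteq\{0,\dots,b-1\}^m$ of vectors of equal Euclidean norm, with $|U|\ge b^m/(mb^2)$. Write each $u\in U$ in binary digits as $u=\sum_{i=0}^{c-1}2^iu^{(i)}$, where $u^{(i)}\in\{0,1\}^m$. Let $H_u$ be generated by the $c$ elements $(u^{(i)},-\langle u,u^{(i)}\rangle)$, so that $|H_u|\le k$. Define

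$$\chi_w(g,g_0)=e^{2\pi\mathrm i(\langle w,g\rangle+g_0)/q},\qquad D_i(w)=\langle w-u,u^{(i)}\rangle,$$

$$P_u(w)=\prod_{i=0}^{c-1}\ \prod_{1\le r\le m/c}\Big(1-\frac{D_i(w)^2}{r^2q^2}\Big).$$

The character $\chi_w$ is trivial on $H_u$ exactly when $q$ divides every $D_i(w)$. In particular the first assumption holds.

If all the $D_i(w)$ vanish, then $\langle w-u,u\rangle=0$, and equality of norms forces $w=u$. Moreover $|D_i(w)|\le mb=qm/c$. So if $w\ne u$ and $\chi_w$ is trivial on $H_u$, some $D_i(w)$ equals $\pm rq$ with $1\le r\le m/c$. Then $P_u(w)=0$, which is the second assumption.

For the third, let $\psi(w)$ list the monomials in $w/b$ of degree at most $2m$. Then $d=\binom{3m}m\le8^m$. In these variables the coefficients of $D_i$ have $\ell_1$ norm at most $2mb$. This norm is submultiplicative, and $\prod_{r\ge1}(1+y^2/r^2)=\sinh(\pi y)/(\pi y)\le e^{\pi y}$. Taking $y=2m/c$ shows that $B=e^{2\pi m}$ suffices.

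Put $\eta=\varepsilon/5$. Since $N/q^2<q^m\le N$, the quantities $8^m$, $e^{2\pi m}$ and $c^m=q^m/b^m$ are bounded by powers of $N$ whose exponents tend to zero as $c\to\infty$. For a suitable $c$ and all large $N$, (18) therefore gives

$$L=d+2k\le N^\eta,\qquad\rho\ge N^{-\eta},\qquad K\ge N^{1-\eta},\qquad|U|\ge N^{1-\eta}.$$

Keep only $M=\min\{\lceil N^{1-\eta}\rceil,\lfloor\sqrt{T/N}\rfloor\}$ of the indices. Then $MK\le T$ and $X:=T/(NM^2)\ge1$. Use Lemma 3 and the inequality $\ln(1+\beta X)\ge\beta\ln(1+X)$ for $\beta\in[0,1]$:

$$\mathcal E_T\ge\frac{N^{1-3\eta}\,M\ln(1+X)}{4096\ln(16N)}.$$

If $M=\lfloor\sqrt{T/N}\rfloor$, then $NM\ge\sqrt{NT}/2$ and $\ln(1+X)\ge\ln 2$. Otherwise $N^{1-\eta}\le M\le N$, and

$$\ln(1+X)\ge\max(\ln2,\ \ln T-3\ln N)\ge\frac{\ln T}{9\ln N}.$$

In both cases the claim follows for large $N$. ∎

**3) Two activated rules.** This case uses the intersection polynomials of Frankl and Wilson [21]. The same entropy calculation underlies a protocol of Ambainis [22].

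**Proof of Theorem 4(b).** Put $m=\lfloor\log_2N\rfloor$, $s=\lfloor m/7\rfloor$ and $G=\mathbb Z_2^m$. Let $U$ consist of the binary vectors of weight $2s+1$. Define

$$H_u=\{0,u\},\qquad\chi_w(g)=(-1)^{\sum_ig_i(1-w_i)},\qquad P_u(w)=\prod_{r=1}^s\Big(1-\frac{D(w)}{2r}\Big),$$

where $D(w)=\sum_iu_i(1-w_i)$.

The integer $D(w)$ lies in $\{0,\dots,2s+1\}$ and vanishes only for $w=u$. It is even exactly when $\chi_w$ is trivial on $H_u$. This verifies the first two assumptions of the template.

Let $\psi$ list the multilinear monomials of degree at most $s$. The coefficients of $P_u$ have $\ell_1$ norm at most

$$\prod_{r=1}^s\Big(1+\frac{2s+1}r\Big)=\binom{3s+1}s\le N.$$

The binary entropy function satisfies $h_2(1/7)<0.592$ and $h_2(2/7)>0.863$. For large $N$, (18) therefore gives

$$d\le2^{0.592m},\qquad2^{0.863m}\le M\le N,\qquad N/12\le K\le N,\qquad\rho\ge N^{-3/2}/2.$$

Thus $L=d+4\le N^{0.6}$ and $16M^2K\ln(16N)/\rho^2\le N^7$. For $T\ge N^8$, the logarithm in (14) is at least $\frac18\ln T$. Since $MK/(L+1)$ is at least a constant multiple of $N^{1.271}$, the claim follows. ∎

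### 5.3. Performance comparison

**Corollary 1.** *For every $k\ge2$ and all sufficiently large $N$,*

$$10^{-6}k^{-4}\,N^{1-1/k}\le\Pi_k(N)\le8192\,(k+1)\,N^{1-1/k}.$$

*The upper bound also holds for $k=1$.*

**Proof.** The lower bound follows from Theorem 3 and (2).

For the upper bound, let $L\ge3$ and $d=L-2\ge(L+1)/4$. Index a hidden family by the pairs $(n,i)\in[N]\times[d]$. Put $v_{(n,i),n}=e_i$, let all other vectors be zero, and use the single set $\{n\}$ with $z=e_i$. This family has sets of size one, $M=Nd$ and $K=\rho=1$. Its streams are $k$-sparse for every $k$, and Lemma 3 applies to unrestricted learners. Hence

$$\liminf_{T\to\infty}\frac{R_{\rm glob}}{\ln T}\ge\frac{N(L+1)}{1024}.$$

Now apply Theorem 1. ∎

**Table 2.** Regret for fixed $k\ge2$ and large $T$.

| Learner | Rule-local | Regret |
|---|---|---|
| Global VAW forecaster [6,7] | No | $O(NL\ln T)$ |
| Gradient descent [9] | Yes | $O(\sqrt{NT})$ |
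| One VAW forecaster per rule | Yes | $O(N^2L\ln T)$ |
| Landmark system | Yes | $O(N^{2-1/k}L\ln T)$ |
| Every rule-local learner, for the $L$ of Theorem 3 | Yes | $\Omega(N^{2-1/k}L\ln T)$ |

With one activated rule, locality costs only a constant factor. With two, the worst-case cost is already of order $\sqrt N$. In the setting of Theorem 4(a), inequality (3) and Theorem 1 also determine the regret at every horizon $T\ge N$: it equals $\min\{\sqrt{NT},N^2\ln T\}$ up to a factor $N^{O(\varepsilon)}$.

### 5.4. Further discussion

The lower bounds do not contradict the experiments of [1]. They use specially placed prototypes, and it is not claimed that the structure learning of SAFL would produce these.

A large price also requires rules to meet many different partners. Suppose that each rule is ever activated together with at most $D$ rules, itself included. Assign each sample to its activated rule of smallest index, and let every rule run a VAW forecaster on its own samples. Each forecaster sees at most $D$ blocks of features, so the total regret is at most

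$$ND+ND(L+1)\ln(1+2T).$$

Thus a bounded number of partners per rule guarantees the global order of regret, whereas a bounded number of activated rules per sample does not.

## 6. Conclusion

This paper has determined the worst-case price of confining consequent learning to the activated rules. For fixed premises, bounded data and a fixed bound $k$ on the number of activated rules, the price over all input dimensions is $\Theta(N^{1-1/k})$. It arises from the restricted flow of information between rules, so no amount of private memory or computation removes it.

Several questions remain. First, the matching lower bound uses exponentially many inputs. For two activated rules and polynomially many inputs, the exponent of the price is only located between $0.27$ and $1/2$. Second, neither learner of Section 3 is as cheap as local recursive least squares, and the optimal regret with small private memories is not determined here. Third, Definition 1 excludes shared variables that depend on past outputs, and it would be useful to know how much shared memory removes the price. Finally, the results concern given premises, and their counterpart for jointly learned premises is left open.
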